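# Connected Multi-Agent Pathfinding in Sight-Moveable Environments and the Price of Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected multi-agent pathfinding (CMAPF) asks to bring $k$ labeled agents to their targets without collisions while they remain connected. It is PSPACE-complete even on two-dimensional grids. We study the problem, without a base station, in sight-moveable environments, where an agent can walk to any vertex it communicates with while staying in contact with that vertex. We prove that if the movement graph $(V,E_M)$ is connected and is not a cycle, then the connectivity constraint has no effect on solvability between connected configurations. CMAPF is then decidable in linear time, and solvable instances have executions of length $O(k|V|)$, which is optimal. Cycles are decided in polynomial time. We also determine the price of connectivity. In the same setting, if the unconstrained optimum is $\ell^*$, we compute in polynomial time a connected execution of length $2\ell^*+O(\lambda k^2)$, where $\lambda$ bounds the length of the walks above. Already for $\lambda=1$, neither the factor 2 nor the quadratic term can be improved. Finally, CMAPF is PSPACE-complete if the walk is only required for one direction of each communication edge.

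## 1. Introduction

Multi-agent pathfinding (MAPF) consists in moving labeled agents to their targets in a graph while avoiding collisions. Its solvable instances are well understood [1, 2, 3] and can be recognized in linear time [4]. The connected version, CMAPF, also requires that the agents form a connected communication network at every step [5]. It is PSPACE-complete on general graphs [6] and on 3D grids [7]. Desbois, Sankur and Schwarzentruber [8] extended this to 2D grids, using the reconfiguration of linear planar 3-SAT formulas.

In the gadgets of [8], each agent is confined to its own component of the movement graph, and talks to agents on cells that it can never reach. It is therefore natural to ask whether the hardness comes from connectivity itself or from communication through walls. Charrier et al. [9] introduced *sight-moveable* environments to exclude the latter. They proved that reachability is then in LOGSPACE, for anonymous agents that start at a base and may collide freely. Fioravantes et al. [10] ask whether the problem with labels and collisions remains as hard when the communication graph is the movement graph or one of its powers. Such environments are sight-moveable.

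In this paper, we answer this question for all sight-moveable environments, in the model of [8]: labeled agents, vertex and swap conflicts, and no base station. Unless the movement graph is a cycle, *an instance is solvable with the connectivity constraint if and only if it is solvable without it* (Theorem 5.1). For instance, on a grid whose only obstacles are blocked cells, CMAPF with radius 1 is decidable in linear time, apart from the cycle case, which is polynomial. The hardness in [8] thus depends on the walls between adjacent free cells.

We then ask how much time connectivity costs. With $k$ agents and communication up to a fixed graph distance, it at most doubles the optimal length, up to an additive term $O(k^2)$ that does not depend on the environment (Theorem 6.1). Both terms are optimal (Theorem 6.5). The execution is computed in polynomial time, although finding a shortest one is NP-hard [11]. Table 1 summarizes the situation.

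| Environment (connected movement graph) | Deciding CMAPF | Length of a connected execution |
|---|---|---|
| 2D grid with walls | PSPACE-complete [8] | |
| One-sided sight-moveable | PSPACE-complete (Thm. 5.5) | |
| Sight-moveable, not a cycle | linear time (Cor. 5.3) | $O(k\lvert V\rvert)$ and $2\ell^*+O(\lambda k^2)$ |
| Sight-moveable cycle | polynomial time (Thm. 5.4) | |

*Table 1: Summary of results. In the first row, the movement graph need not be connected.*

The closest earlier work is by Atilano, Bejos and Rubio-Montiel [12]. They consider the case where the communication and movement graphs coincide, with one path or cycle of agents moving at a time, and determine the group of permutations that the team can realize. In that case, the qualitative part of Theorem 5.1 is close to what one obtains by comparing their description with [4]. Three of our basic tools have counterparts in [12]: the transport of an unlabeled team, the exchange at a vertex of degree three, and exchanges inside a 2-edge-connected component. We prove them again because we need their costs. The linear bound for transport is due to Suzuki and Okumura [13], and the obstructions that we call barriers are of the kind used in [2, 3, 4]. To our knowledge, the extension to sight-moveable environments, the optimal length bounds for labeled teams and the one-sided hardness are new. Fekete et al. [11] bound the length in terms of the distances to the targets, on the obstacle-free grid. Our bounds hold on arbitrary graphs.

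**Outline.** Section 2 gives the background, and Section 3 introduces barriers. Section 4 shows how a connected team moves and exchanges two of its agents. The complexity results are proved in Section 5, and the price of connectivity is determined in Section 6.

## 2. Background on Connected Multi-Agent Pathfinding

### 2.1 Environments and Executions

An *environment* $G=(V,E_M,E_C)$ consists of two simple undirected graphs: the *movement graph* $M=(V,E_M)$ and the *communication graph* $C=(V,E_C)$. Unless stated otherwise, paths, degrees and distances refer to $M$. We write $N[v]$ for the closed neighborhood of $v$ in $C$, and $N[R]=\bigcup_{v\in R}N[v]$.

A *configuration* places $k$ labeled agents on distinct vertices. Its *support* is the set of occupied vertices, and the other vertices are *empty*. A set is *full* if it has no empty vertex. In a *step*, each agent waits or follows an edge of $M$, the result is a configuration, and no two agents use the same edge in opposite directions. An *execution* is a sequence of steps, and its *length* is the number of steps. Executions can be reversed.

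A configuration is *connected* if its support induces a connected subgraph of $C$. It is *compact* if its support induces a connected subgraph of $M$. An execution is connected (resp. compact) if all its configurations are. A *train* is a configuration whose support is a given path of $k$ vertices.

**Definition 2.1 (CMAPF).** Given $G$ and two connected configurations $s$ and $t$, decide whether there is a connected execution from $s$ to $t$.

Every step decomposes into single moves and rotations of full cycles, so the following result applies to our executions.

**Theorem 2.2 (Yu and Rus [4]).** *Let $M$ be connected. The existence of an execution between two configurations can be decided in time $O(|V|+|E_M|)$. If $k=|V|$ and an execution exists, then one of length $O(|V|^2)$ can be computed in polynomial time.*

### 2.2 Sight-Moveable Environments

**Definition 2.3 ([9]).** An environment is *sight-moveable* if $E_M\subseteq E_C$ and, for all $v\in V$ and $u\in N[v]$, some path of $M$ from $u$ to $v$ lies in $N[v]$. Its *sight length* $\lambda\ge1$ is the least bound such that these paths can be chosen of length at most $\lambda$.

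**Example 2.4.** If two vertices communicate when their distance in $M$ is at most $\rho\geq 1$, the environment is sight-moveable with $\lambda\le\rho$. On a grid with obstacles, one may instead let two cells communicate when they are at Euclidean distance at most $\rho$ and are joined by a staircase path. This is sight-moveable with $\lambda\le2\rho$.

In a sight-moveable environment, compact configurations are connected, and every connected configuration lies in one component of $M$. We can therefore assume from now on that $M$ is connected.

## 3. Corridors and Barriers

Removing a bridge of $M$ leaves two *sides*. A *junction* is a vertex $p$ of degree at least 3 that lies on no cycle, and its *branches* are the components of $M-p$. A *room* is a 2-edge-connected component with more than one vertex. A *corridor* is a maximal path that consists of bridges and whose inner vertices have degree 2. Each bridge belongs to exactly one corridor. An end of a corridor is a leaf, a junction, or a vertex on a cycle.

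Let $\Theta=p_0\dots p_L$ be a corridor. Let $A$ be the side of $p_0$ with respect to the edge $p_0p_1$, from which we remove $p_0$ if it lies on no cycle. Define $B$ symmetrically at $p_L$, and let $\alpha=|A|$ and $\beta=|B|$. The remaining vertices form a possibly empty subpath of $\Theta$. We give *heights* $1,\dots,H-1$ to these vertices in order, height $0$ to $A$, and height $H$ to $B$. Two consecutive heights are joined by at most one edge, except at an end that is a junction.

**Definition 3.1 (Barrier).** A *barrier* is a pair $(\Theta,r)$ with $1\le r\le k-1$, $r\ge\alpha$ and $k-r\ge\beta$. For a configuration $c$, we denote by $F_{\Theta,r}(c)$ the set of the $r$ agents of smallest height. The barrier *separates* two agents if exactly one of them is in this set.

The set is well defined, since ties only occur in $A$ and in $B$. Its agents are strictly lower than all other agents.

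**Example 3.2.** The *dumbbell* $D(a,m)$ is a path of $m>k$ vertices with $a\ge2$ leaves attached to each end. The path is a corridor with $\alpha=\beta=a$ and $H=m+1$. It carries a barrier for each $r$ with $a\le r\le k-a$. There is no other barrier, since a barrier requires $\alpha,\beta\le k-1$.

**Lemma 3.3.** *Suppose that agent $x$ is strictly lower than agent $y$ before a step and strictly higher after it. Then either $y$ goes from height $1$ to $0$ and $A$ was not full, or $x$ goes from height $H-1$ to $H$ and $B$ was not full. The corresponding end of $\Theta$ is a junction.*

*Proof.* The two agents exchange consecutive heights, and they do so along different edges. Hence this happens at an end that is a junction, say $p_0$. Agent $y$ enters a branch at $p_0$ by the only edge that leads to it. No agent can leave this branch during the step, so it contained an empty vertex. ∎

**Lemma 3.4.** *For every barrier, $F_{\Theta,r}$ is constant along every execution.*

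*Proof.* Otherwise, in some step an agent $x$ leaves the set and an agent $y$ enters it, and Lemma 3.3 applies. In the first case, fewer than $\alpha\le r$ agents were lower than $y$, so $y$ was already in the set. In the second case, fewer than $\beta\le k-r$ agents were higher than $x$, so $x$ was not in the set. ∎

## 4. Moving a Connected Team

In this section $k<|V|$. All the constructions can be carried out in polynomial time.

### 4.1 Transport and Gathering

Let $P$ be a path whose last vertex is its only empty vertex. The *shift* along $P$ is the step in which all agents of $P$ advance by one vertex.

From a compact configuration, we *push* along $P$ as follows. Take a tree that contains $P$ and spans the support and the last vertex of $P$. Prolong $P$ backwards in this tree up to a leaf, and shift along the prolonged path. The result is compact. If the first edge of $P$ is a bridge, then the additional moves and the vacated vertex lie behind this bridge.

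**Lemma 4.1 (Transport, see [12, 13]).** *Let $c$ be compact, and let $S'$ be a set of $k$ vertices that is connected in $M$ and at distance $\delta$ from the support of $c$. A compact execution of length at most $\delta+k$ leads from $c$ to a configuration with support $S'$.*

*Proof.* After at most $\delta$ pushes along a shortest path, the support $S$ meets $S'$. We then grow a nonempty connected set $X\subseteq S\cap S'$. Let $v\in S'\setminus X$ be adjacent to $X$. If $v$ is empty, extend a spanning tree of $X\cup\{v\}$ to a spanning tree of $S\cup\{v\}$. It has a leaf outside $X\cup\{v\}$, and we shift from this leaf to $v$. In both cases, we add $v$ to $X$. ∎

The next lemma is the only place in this section where sight-moveability is used.

**Lemma 4.2 (Gathering).** *In a sight-moveable environment, every connected configuration reaches a compact one by a connected execution of length at most $k\cdot\min(|V|,\lambda k)$.*

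*Proof.* We grow a nonempty subset $X$ of the support $S$ that is connected in $M$. Suppose $X\ne S$, and let $v\notin X$ be adjacent to some $w\in X$. If $v$ is occupied, we add it to $X$.

Otherwise, extend a spanning tree of $C[X]$ to a spanning tree of $C[S]$. It has a leaf $u\notin X$, and $R=S\setminus\{u\}$ is connected in $C$. Every edge of the tree path from $u$ to $w$ has an endpoint in $R$, so it can be replaced by a path of $M$ of length at most $\lambda$ inside $N[R]$. This gives a path from $u$ to $v$ inside $N[R]$, of length at most $\min(|V|,\lambda k)$.

Let $u=u_0,u_1,\dots,u_m=v$ be its vertices outside $R$. We shift from $u_0$ to $u_1$, then from $u_1$ to $u_2$, and so on. The successive supports $R\cup\{u_i\}$ are connected in $C$. At the end, we add $v$ to $X$. ∎

### 4.2 Local Exchanges

For a compact configuration $c$, let $d_c(x,y)$ be the least length of a compact execution from $c$ that exchanges agents $x$ and $y$ and returns all other agents to their positions. We set $d_c(x,x)=0$.

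**Lemma 4.3 (Chaining).** *Suppose that a compact execution of length $m$ starts in $c$ and visits $c^1,\dots,c^q$ in this order, with repetitions allowed. For all agents $x_0,\dots,x_q$,*
$$d_c(x_0,x_q)\le 2m+2\sum_{i=1}^q d_{c^i}(x_{i-1},x_i).$$

*Proof.* An execution can be replayed from any configuration with the same support. Hence the identity $(x\,z)=(x\,y)(y\,z)(x\,y)$ gives $d_c(x,z)\le2d_c(x,y)+d_c(y,z)$. If $c'$ is reached from $c$ in $m'$ compact steps, then going to $c'$ and back gives $d_c(x,y)\le d_{c'}(x,y)+2m'$. The lemma follows by induction on $q$. ∎

**Lemma 4.4 (Fork, see [12]).** *Let $c$ be compact, with agents $x$ and $y$ on adjacent vertices $a$ and $v$. Let $P$ and $Q$ be paths from $v$ that avoid $a$ and whose last vertices are their only empty vertices. Suppose that they have different first edges and share only $v$ and possibly their last vertex. Then $d_c(x,y)\le3$.*

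*Proof.* Take a spanning tree of the support $S$ that contains $av$ and the occupied parts of $P$ and $Q$. Let $R$ be a path in this tree from a leaf $u$ to $v$ whose last edge is $av$. We perform three steps.

1. Shift along $R$ followed by $P$. Now $x$ is on $v$, and $y$ is on the second vertex of $P$.
2. Shift along $P$ reversed followed by $Q$. If $P$ and $Q$ end at the same vertex, they form a full cycle, and we rotate it in this direction instead. Now $y$ is on $v$, and $x$ is on the second vertex of $Q$.
3. Shift along $Q$ reversed followed by $R$ reversed. Now $x$ is on $v$, and $y$ is on $a$.

Every other agent that moved has advanced once and retreated once. Both intermediate supports consist of $S\setminus\{u\}$ and an adjacent vertex, so they are connected in $M$. ∎

**Lemma 4.5 (Full cycle).** *Let $c$ be compact and let $Z$ be a full cycle. Let $P$ be a path from $v\in Z$ that meets $Z$ only in $v$ and whose last vertex is its only empty vertex. The agents on $v$ and on any neighbor of $v$ in $Z$ can be exchanged in three compact steps.*

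*Proof.* Write $Z=v_0v_1\dots v_{m-1}$, where $v_0=v$ and $v_{m-1}$ is the given neighbor. Let $x_i$ be the agent on $v_i$. Take a spanning tree of the support that contains the path $v_1\dots v_{m-1}v_0$ and the occupied part of $P$. Prolong this path backwards from $v_1$ to a leaf, and let $R$ be the resulting, possibly trivial, path from the leaf to $v_1$.

First shift along $R$, then $v_1\dots v_{m-1}v_0$, then $P$. The result is compact. Next shift along $P$ reversed, then $v_0v_1$, then $R$ reversed. The support and the agents outside $Z$ are now restored. Agent $x_0$ is on $v_0$, agent $x_{m-1}$ is on $v_1$, and $x_i$ is on $v_{i+1}$ for $1\le i\le m-2$. Rotating $Z$ backwards completes the exchange of $x_0$ and $x_{m-1}$. ∎

An occupied junction is *closed* if only one of its branches contains empty vertices. The edge leading to this branch is its *exit*.

**Lemma 4.6.** *Let $c$ be compact, with agents $z$ and $z'$ on the endpoints $p$ and $a$ of a bridge. Then $d_c(z,z')=O(1)$ in each of the following cases:*

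1. *$p$ lies on a cycle, and its side contains an empty vertex;*
2. *$p$ is a junction that is not closed, and its side contains two empty vertices.*

*Proof.* Case 1. Let $Z$ be a cycle through $p$. If $Z$ has an empty vertex, apply Lemma 4.4 to the two directions of $Z$. Otherwise, take a shortest path $P$ from $Z$ to an empty vertex on the side of $p$, and let $v\in Z$ be its first vertex. Push from $a$ through $p$, along $Z$ to $v$, and along $P$. Now $z'$ is on $p$, the cycle is still full, and the side of $a$ has an empty vertex. By Lemma 4.5, $z'$ can be exchanged with both its neighbors on $Z$.

If $v\ne p$, then $z$ is one of these neighbors. If $v=p$, such a neighbor has not moved, and Lemma 4.5 exchanges it with $z$ in $c$. We conclude by Lemma 4.3.

Case 2. If two branches on the side of $p$ contain empty vertices, apply Lemma 4.4. Otherwise, one such branch $W$ contains two empty vertices, the branch of $a$ contains an empty vertex, and a third branch is full. Let $w$ be the agent of this third branch that is adjacent to $p$. Lemma 4.4 exchanges $z$ with $w$. Now push from $a$ through $p$ into $W$. Both $W$ and the branch of $a$ still contain an empty vertex, so Lemma 4.4 exchanges $z'$ with $w$. We conclude by Lemma 4.3. ∎

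### 4.3 Exchanges in Corridors and Rooms

**Lemma 4.7 (Corridor).** *Let $c$ be compact, and let $z_0,\dots,z_q$ occupy consecutive vertices of a corridor $p_0\dots p_L$, with $z_0$ closest to $p_0$. Suppose that fewer than $\alpha$ agents lie on the side of $p_0$ of the edge between $z_{q-1}$ and $z_q$. Then $d_c(z_0,z_q)=O(L)$, unless $z_0$ is on $p_0$ and $p_0$ is a closed junction.*

*Proof.* For $j=0,\dots,q-1$ in turn, push the agents $z_j,\dots,z_q$ towards $p_0$ until $z_j$ is on $p_0$. Fewer than $\alpha$ agents lie ahead of $z_{j+1}$, so there is always an empty vertex to push towards. At most $L$ pushes are made in total.

When $z_j$ is on $p_0$, the side of $p_0$ holds at most $\alpha-1$ agents. Hence $p_0$ is not a leaf. Its side has an empty vertex, and it has two if $p_0$ is a junction. In the latter case $p_0$ is not closed. This holds by assumption if no push has been made, and otherwise the last push has vacated a vertex behind $z_{j+1}$. Lemma 4.6 thus exchanges $z_j$ and $z_{j+1}$ in $O(1)$ steps, and Lemma 4.3 concludes. ∎

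**Lemma 4.8 (Rooms).** *Let $c$ be compact.*

1. *Two agents of a full 2-edge-connected subgraph with $m$ vertices can be exchanged in $O(m)$ compact steps.*
2. *The same holds for two agents in a room with $m\le k$ vertices, whether or not it is full.*
3. *If $M$ is not a cycle and has a room with more than $k$ vertices, then any two agents can be exchanged in $O(|V|)$ compact steps.*

*Proof.* 1. Consider first a full cycle $Z$, and a shortest path from $Z$ to an empty vertex. Rotating $Z$ brings its consecutive pairs of agents to the first vertex of this path, one after the other. By Lemmas 4.5 and 4.3, any two agents of $Z$ can be exchanged in $O(|Z|)$ steps.

In general, take a 2-edge-connected spanning subgraph with at most $2m$ edges, and two edge-disjoint paths in it between the two agents. Their union is connected and has even degrees, so it decomposes into edge-disjoint cycles. The agents are therefore linked by a sequence of cycles of total length at most $2m$ in which consecutive cycles intersect. Lemma 4.3 concludes.

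2. While the room is not full, some agent lies outside it. By compactness, some bridge leaving the room has both endpoints occupied. Push across this bridge to an empty vertex of the room, along a path inside the room. No agent leaves the room, and it is full after at most $m$ pushes. Apply Point 1.

3. Let $Z$ be a chordless cycle of the room. Suppose $|Z|>k$. Since $M$ is not a cycle, some $v\in Z$ has a neighbor outside $Z$. Transport the agents to a train on $Z$, and run the train once around $Z$. When an agent is on $v$, Lemma 4.4 exchanges it with its follower, using the outside neighbor and the forward direction of $Z$. Lemma 4.3 concludes.

Suppose now $|Z|\le k$. Starting from $Z$, add ears inside the room as long as there are at most $k$ vertices. We obtain a 2-edge-connected subgraph $K$ and an ear $q_0q_1\dots q_{m+1}$, with endpoints in $K$ and inner vertices outside, such that $r:=k-|K|$ satisfies $0\le r<m$. Transport the agents to $K\cup\{q_1,\dots,q_r\}$. Point 1 applies to the agents of $K$.

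Close the ear into a cycle by a path in $K$. Advance all agents of this cycle in the direction from $q_1$ to $q_0$. After $i$ steps, for $0\le i<r$, the set $K$ is full, the agents that started on $q_i$ and $q_{i+1}$ are on $q_0$ and $q_1$, and $q_{r-i+1}$ is empty. Consider the subgraph formed by $K$ and the ear, without the edge $q_{r-i}q_{r-i+1}$. In this subgraph the configuration is compact, $q_0q_1$ is a bridge, and Case 1 of Lemma 4.6 applies. By Lemma 4.3, each agent that started on the ear can be exchanged in $O(|V|)$ steps with the agent that started on $q_0$. A last use of Lemma 4.3 concludes. ∎

### 4.4 Exchanging Two Arbitrary Agents

**Proposition 4.9.** *Suppose that $M$ is not a cycle and $k<|V|$. If $c$ is compact and no barrier separates $x$ and $y$ in $c$, then $d_c(x,y)=O(|V|)$.*

By Lemma 4.8, we can assume that every room has at most $k$ vertices. Let $P$ be a path from $x$ to $y$ in the support. An inner vertex of $P$ is *skipped* if it is a closed junction whose exit is not on $P$. Two consecutive vertices of $P$ cannot both be skipped, since both sides of the edge between them would be full.

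**Claim 4.10.** *No barrier separates two agents that are on non-skipped vertices of $P$.*

*Proof.* The set $F_{\Theta,r}(c)$ consists of the agents of height at most $i$, for some $i$. If heights $i$ and $i+1$ are joined by a single edge, then this edge is a bridge with $x$ and $y$ on the same side, and $P$ does not cross it.

Otherwise, by symmetry, $i=0$ and $p_0$ is a junction. Since $r\ge\alpha$, the set $A$ is full. By compactness $p_0$ is occupied, so it is closed with exit $p_0p_1$. A path can enter or leave $A$ only through $p_0$. If $x$ and $y$ are outside $A$, then $P$ avoids $A$. If they are in $A$, then $P$ lies in $A\cup\{p_0\}$, and $p_0$ is skipped if it is on $P$. ∎

*Proof of Proposition 4.9.* We cut $P$ into pieces of three kinds, and bound the cost of exchanging the two agents at the ends of each piece.

*Maximal subpaths in a room.* There is at most one for each room $K$. It costs $O(|K|)$ by Lemma 4.8.

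*The two edges around a skipped vertex $p$.* Let $z$ and $z'$ be the agents next to $p$ on $P$. Suppose that $M$ has only one empty vertex. Consider the corridor that contains the edge from $p$ to $z$, with $p_0=p$. The side of $p$ holds exactly $\alpha$ agents. The other side is full, so it holds at least $\beta$ agents. We obtain a barrier that separates $z$ from $z'$, contradicting Claim 4.10.

Hence there are at least two empty vertices, all behind the exit of $p$. Push $z$ onto $p$, towards the exit. The exit branch and the former branch of $z$ now both contain an empty vertex, and Lemma 4.4 exchanges $z$ and $z'$. The cost is $O(1)$.

*The remaining edges of a corridor $\Theta=p_0\dots p_L$.* These form a subpath with no skipped vertex. For such an edge, let $r$ be the number of agents on the side of $p_0$. By Claim 4.10, $(\Theta,r)$ is not a barrier, so $r<\alpha$ or $k-r<\beta$. The edges with $r<\alpha$ form an initial segment of the subpath, and the others form a final segment. Lemma 4.7, applied towards $p_0$ and towards $p_L$, handles both segments at cost $O(L)$. The only exception is an extreme edge that ends at a closed junction $p$ and is not its exit.

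Consider such an exceptional edge, with $z$ on $p$ and $z'$ on the other endpoint. Let $\Theta'$ be the corridor that contains the exit of $p$, oriented so that $p$ is its last vertex, with sets $A'$ and $B'$. The set $B'$ is full, and it contains $z'$ but not $z$. By Claim 4.10, $(\Theta',k-|B'|)$ is not a barrier, so $k-|B'|<|A'|$. Push $z'$ onto $p$, towards the exit. Both agents are now on $\Theta'$, with $k-|B'|$ agents ahead of $z'$. There are empty vertices both ahead of and behind the pair, so the exception of Lemma 4.7 does not occur. That lemma exchanges $z$ and $z'$ at cost $O(|\Theta'|)$.

A junction is incident to at most two edges of $P$, and a corridor has two ends. So each corridor plays the role of $\Theta'$ at most four times. Rooms are disjoint, and corridors have total length less than $|V|$. The costs of all pieces thus sum to $O(|V|)$, and Lemma 4.3 concludes. ∎

## 5. Complexity of CMAPF in Sight-Moveable Environments

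### 5.1 Connectivity Does Not Affect Solvability

**Theorem 5.1.** *Let $G$ be sight-moveable, with $M$ connected and not a cycle. Let $s$ and $t$ be connected configurations of $k$ agents. There is a connected execution from $s$ to $t$ if and only if there is an execution from $s$ to $t$. In this case, a connected execution of length $O(k|V|)$ can be computed in polynomial time.*

*If $k<|V|$, both conditions are equivalent to $F_{\Theta,r}(s)=F_{\Theta,r}(t)$ for all barriers.*

*Proof.* If $k=|V|$, every configuration is connected, and Theorem 2.2 applies. Let $k<|V|$. By Lemma 3.4, it suffices to build a connected execution when $s$ and $t$ agree on all barriers.

By Lemmas 4.2 and 4.1, connected executions of length $O(k|V|)$ lead from $s$ and $t$ to compact configurations $s'$ and $t'$ with the same support. These still agree on all barriers. Call two vertices of the support equivalent if no barrier separates the agents on them. This relation depends only on the support, and the positions of each agent in $s'$ and in $t'$ are equivalent. So $t'$ is obtained from $s'$ by fewer than $k$ exchanges between equivalent vertices. Each costs $O(|V|)$ by Proposition 4.9. ∎

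**Remark 5.2.** If $s$ and $t$ are compact, Lemma 4.2 is not needed, and the theorem holds under the sole communication assumption $E_M\subseteq E_C$. The execution obtained is then compact. This covers communication through obstacles with any radius $\rho\ge1$.

**Corollary 5.3.** *In sight-moveable environments whose movement graph is connected and not a cycle, CMAPF is decidable in time $O(|V|+|E_M|)$. The bounded problem is NP-complete, even when the bound is given in binary.*

*Proof.* The first statement follows from Theorems 5.1 and 2.2. Theorem 5.1 also shows that shortest connected executions have polynomial length, so the bounded problem is in NP. It is NP-hard for the bound 2 on grids with $E_C=E_M$ [11]. ∎

### 5.2 The Case of Cycles

Cycles are a real exception. Suppose that $M$ is a cycle, $E_C=E_M$ and $2\le k\le|V|-3$. The two ends of a train are at distance at least 4 around the empty arc, so they cannot meet in one step. Hence connected executions preserve the linear order of the train, whereas general executions only preserve its cyclic order.

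**Theorem 5.4.** *CMAPF is decidable in polynomial time in sight-moveable environments whose movement graph is a cycle.*

*Proof.* We can assume that $2\le k<|V|$ and that $s$ and $t$ have the same cyclic order. Number the agents clockwise by $\mathbb Z/k$. By Lemma 4.2, $s$ and $t$ reach trains. Trains with the same first agent reach each other. The values $j$ such that the train starting with $0$ reaches the train starting with $j$ form a subgroup $\Gamma$ of $\mathbb Z/k$, and it suffices to compute $\Gamma$. Call an arc with endpoints $u$ and $v$ *clear* if it lies in $N[u]\cap N[v]$.

*Case 1: some vertex $v$ has $N[v]=V$, or some communication edge $uv$ has no clear arc.* In the second situation, $N[u]$ contains one of the two arcs between $u$ and $v$, and $N[v]$ contains the other. If moreover $k=2$, place the agents on $u$ and $v$. Letting one or the other walk to its partner gives the two possible trains, so $\Gamma=\mathbb Z/2$.

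In all other instances of this case, there is a set $R$ of $k-1$ vertices that is connected in $C$ and satisfies $N[R]=V$. Occupy $R$ and one more vertex, and send this extra position once around the cycle by shifts, as in Lemma 4.2. Every agent advances to the next occupied vertex, so $\Gamma=\mathbb Z/k$.

*Case 2: otherwise.* If $w$ is inside a clear arc from $u$ to $v$, then $uw$ is a communication edge. Its clear arc is the subarc from $u$ to $w$, since otherwise $N[u]=V$. The same holds at $v$, so subarcs of clear arcs are clear. Hence a configuration is connected if and only if at most one of the $k$ arcs between consecutive agents is not clear.

Call $i$ a *head* if all these arcs are clear, except possibly the one from $i-1$ to $i$. A configuration with head $i$ reaches the train starting with $i$. Indeed, we can repeatedly move the last block of adjacent agents counterclockwise until it meets the previous block.

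It follows that $\Gamma$ is generated by the values $j$ for which some step leads from a configuration with head $0$ to a configuration with head $j$. Such a step is described by integers $u_0<\dots<u_k=u_0+|V|$ and $u'_0<\dots<u'_k=u'_0+|V|$ with $|u_i-u'_i|\le1$. The clearness conditions only involve consecutive indices. For each $j$ and each choice of $(u_0,u'_0)$, dynamic programming over the pairs $(u_i,u'_i)$ decides whether such a step exists. ∎

### 5.3 PSPACE-Completeness for One-Sided Sight

Definition 2.3 requires, for each communication edge $uv$, a $u$–$v$ path in $N[v]$ and a $u$–$v$ path in $N[u]$. Call an environment with $E_M\subseteq E_C$ *one-sided sight-moveable* if each communication edge has at least one of these two paths.

**Theorem 5.5.** *CMAPF is PSPACE-complete in one-sided sight-moveable environments, even if $M$ is connected.*

*Proof.* Membership follows by guessing the execution step by step. For hardness, we reduce from 3-SAT reconfiguration, which is PSPACE-complete [14], even for monotone linear planar formulas [8]. Let $\phi$ be a formula with no empty or tautological clause, and let $\nu,\nu'$ be satisfying assignments. All movement edges below are also communication edges.

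Each variable $x$ has a movement path $x^0x^*x^1$. Each clause has a vertex, which communicates with the vertices $x^b$ that satisfy it. A hub vertex communicates with all vertices of all variable paths. We call these paths and vertices *homes*, and place one agent in each. The initial and target positions of the variable agents are given by $\nu$ and $\nu'$.

Each home also receives two *anchors*. These are new vertices, each holding an agent whose target is its initial position, that communicate with all vertices of this home. Finally, for each communication edge $uv$ defined so far that is not a movement edge, we add a movement path $uw_1w_2w_3v$ whose inner vertices communicate with $v$. If one endpoint is an anchor, we choose it as $v$. The environment is one-sided sight-moveable, and $M$ is connected.

No connected execution uses a vertex $w_i$. Indeed, consider the first step that does. An agent leaving an anchor arrives on a vertex $w_3$ whose communication neighbors are all empty, which is impossible. So the anchor agents do not move. An agent leaving its home then communicates with at most one of its two anchors. The other anchor is isolated, since no other agent can have reached its neighborhood.

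The agents therefore stay at home. Such a configuration is connected if and only if each clause is satisfied by a variable agent that is not on its middle vertex.

($\Rightarrow$) A flip of $x$ between two satisfying assignments is simulated by two moves through $x^*$. In between, every clause is satisfied by another variable.

($\Leftarrow$) Given a connected execution, assign to each variable the last value visited by its agent. The variables whose value changes in a step were on their middle vertices before this step. Every clause is thus satisfied by a variable whose value does not change, and we can perform the flips one at a time. ∎

## 6. The Price of Connectivity

### 6.1 Upper Bound

**Theorem 6.1.** *Let $G$ be sight-moveable with sight length $\lambda$, with $M$ connected and not a cycle. Let $s$ and $t$ be connected configurations of $k$ agents, joined by an execution of length $\ell^*$. A connected execution from $s$ to $t$ of length at most $2\ell^*+O(\lambda k^2)$ can be computed in polynomial time from $G$, $s$ and $t$.*

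We first describe how an arbitrary execution permutes the agents along a corridor with $H\ge3$. List the agents by height in the initial configuration. After each step, update the list by a stable sort according to the new heights.

Two agents change order in a step only if they had the same height or Lemma 3.3 applies. Hence both belong to one of the following two sets:

- the agents of $A$, together with the agent of height 1 if $A$ is not full;
- the symmetric set at the other end.

These sets are a prefix of length at most $\alpha$ and a disjoint suffix of length at most $\beta$. The step from time $\tau$ to $\tau+1$ thus permutes the positions of this prefix and of this suffix. When these permutations are nontrivial, we call them a *left event* and a *right event* at time $\tau$.

**Lemma 6.2.** *If a left event and a right event move a common position of the list, then their times differ by at least $H-2$.*

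*Proof.* The $j$-th smallest height changes by at most 1 in each step. It is at most $1$ at a left event that moves position $j$, and at least $H-1$ at a right event that does so. ∎

We prove Theorem 6.1 in the rest of this subsection. The case $k=1$ is trivial, and the case $|V|\le8k$ follows from Theorem 5.1. By Lemma 4.2, we can assume that $s$ and $t$ are compact and are joined by an execution $e$ of length $\ell\le\ell^*+O(\lambda k^2)$. We will construct a compact execution of length $2\ell+O(k^2)$.

**Yards.** A *yard* is a connected subgraph of $M$ with more than $k$ and at most $8k$ vertices that is not a cycle and has no barrier. By Theorem 5.1 and Remark 5.2, any two compact configurations of a yard are joined by a compact execution of length $O(k^2)$.

Suppose that some agent comes within distance $O(k)$ of a yard during $e$. The distances from the yard to the supports of $s$ and $t$ then sum to at most $\ell+O(k)$. Transporting the team to the yard, permuting it there, and transporting it to $t$ takes $\ell+O(k^2)$ steps. In this case we are done.

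A *broom* is a tree on $2k+1$ vertices with a vertex of degree at least 3 from which hangs a path of $k$ further vertices. Each of its corridors has $\alpha\ge k$ or $\beta\ge k$, so a broom is a yard.

**Reduction to a long corridor.** Let $U$ be a connected set of $8k$ vertices that contains the support of $s$. If $M[U]$ is a yard, we are done. Otherwise, $M[U]$ is a cycle or has a corridor with $\alpha+\beta\le k$. In both cases it contains a path of $6k$ vertices that have degree 2 in $M[U]$. If one of the $4k$ middle vertices has a neighbor outside $U$, we obtain a broom near $s$, and we are done again.

Otherwise, these $4k$ vertices lie on a maximal path $q_1\dots q_m$ of vertices of degree 2 in $M$. Let $q_0$ and $q_{m+1}$ be the next vertices on either side, which may coincide. In $O(k)$ steps, we turn $s$ into a train on this path, and extend $e$ accordingly.

Call $q_0$ *small* if its component in $M-\{q_1,\dots,q_k\}$ has at most $k$ vertices. In that case, the component avoids $q_{k+1},\dots,q_m$, so it is the side of the bridge $q_0q_1$. If $q_0$ is not small, it has degree at least 3. We can then choose a subtree of its component with $k+1$ vertices and two edges at $q_0$. Together with $q_1,\dots,q_k$, it forms a broom. The same definitions apply to $q_{m+1}$.

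If $e$ visits an end that is not small, we are done. Otherwise, $e$ stays in the subgraph $M'$ induced by $q_1,\dots,q_m$ and the components of the small ends. In $O(k)$ steps inside $M'$, we turn $t$ into a train on $q_1\dots q_m$, and extend $e$ accordingly. We keep the notation $\ell$ for its length, which has grown by $O(k)$. In $M'$, the path $q_1\dots q_m$ lies in a corridor with $\alpha,\beta\le k$ and $H>4k$.

**Tours.** The train has two extreme positions: the *left* one, on heights $1,\dots,k$, and the *right* one, on heights $H-k,\dots,H-1$. They are $D=H-1-k$ steps apart.

A *tour* moves the train from $s$ to the support of $t$, making a possibly empty sequence of *visits* that alternate between the two extreme positions. At a left visit it may permute the first $\alpha$ agents, and at a right visit the last $\beta$ agents. Its *travel* is the number of steps of the train, not counting these permutations.

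**Claim 6.3.** *Some tour of travel at most $2\ell$ leads from $s$ to $t$.*

*Proof.* Let $a_0$ and $a_1$ be the distances from the train $s$ to the left and right positions, and define $b_0$ and $b_1$ likewise for $t$. Then $a_0+a_1=b_0+b_1=D$. A left event of $e$ at time $\tau$ satisfies $a_0\le\tau\le\ell-b_0$, and a right event satisfies $a_1\le\tau\le\ell-b_1$.

If $e$ has no event, the tour without visits has travel at most $\ell$. If all events are on one side, the same holds for the tour with one visit to this side.

Suppose that there are events on both sides. Then $2\ell\ge(a_0+b_0)+(a_1+b_1)=2D$. By symmetry, assume $a_0\le a_1$, so that $2a_0\le D\le\ell$. For $j\ge0$, let *batch* $j$ consist of the events whose time satisfies
$$jD-a_0\le\tau<(j+2)D-a_0,$$
and which are left events if $j$ is even and right events if $j$ is odd. Every event belongs to exactly one batch, since right events occur at times $\tau\ge D-a_0$.

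Reorder the events by batch, keeping the time order within each batch. Two events can change order only if they belong to consecutive batches and their times differ by less than $D\le H-2$. By Lemma 6.2, they then commute. So the total permutation is unchanged.

Let $J$ be the last nonempty batch, and let $\sigma=J\bmod2$. The tour that starts on the left and applies batch $j$ at visit $j$, for $0\le j\le J$, leads to $t$. An event of batch $J$ shows that $JD-a_0\le\ell-b_\sigma$. The travel is therefore
$$a_0+JD+b_\sigma\le\ell+2a_0\le2\ell.\qquad∎$$

**Claim 6.4.** *Suppose that a tour leads from $s$ to $t$. Given only its sequence of visits, we can compute permutations that lead to $t$ and take $O(k^2)$ compact steps in total.*

*Proof.* Number the agents in their order in $t$. We first show that the *greedy* tour, which sorts the permitted agents at every visit, also leads to $t$. This is the usual threshold argument for sorting networks [15].

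Fix $\theta$, and let $f(j)$ count the agents with number at most $\theta$ among the first $j$ positions. A left sort replaces $f(j)$ by $\min(j,f(\alpha))$ for $j\le\alpha$. A right sort replaces $f(j)$ by $\min(\theta,f(k-\beta)+j-k+\beta)$ for $j\ge k-\beta$. These values are monotone in $f$, and are at least those given by any other permitted permutation. By induction, the counts of the greedy tour dominate those of the given tour. Hence its final list is sorted.

We now show that $4k$ exchanges suffice. If $\alpha+\beta\le k$, only the first visit to each side changes the list. Otherwise, divide the positions into three zones: $[1,k-\beta]$, $[k-\beta+1,\alpha]$ and $[\alpha+1,k]$. The sets of agents in the zones after a sort depend only on these sets before it. At all visits but the last two, we therefore only make the exchanges that produce the correct sets. At the last two visits we sort completely, using at most $2k$ exchanges, which gives the same final list as the greedy tour.

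Once an agent leaves the first zone, this zone only contains agents with smaller numbers, so the agent never returns. The same holds symmetrically for the third zone. The earlier visits thus use at most $2k$ exchanges altogether.

Finally, each exchange takes $O(k)$ steps. At a left visit, consider the subgraph induced by $A$ and the heights $1,\dots,k+1$. It has at most $2k+1$ vertices and is not a cycle. The barriers of its main corridor have $r\ge\alpha$, so they do not separate the first $\alpha$ agents. Every other corridor has all the heights $1,\dots,k+1$ on one side, and carries no barrier. Proposition 4.9 applies to this subgraph. Right visits are symmetric. ∎

Claims 6.3 and 6.4 give a compact execution of length $2\ell+O(k^2)$. The algorithm does not need to know $e$. It computes $U$, and uses the yard found there if there is one. Otherwise, it tries the brooms at the ends that are not small and, if $t$ lies in $M'$, all sequences of $O(k|V|)$ visits. This number of visits suffices, since we can take $\ell=O(k|V|)$ by Theorem 5.1. A sequence is determined by its first side and its length, so there are polynomially many candidates. The algorithm returns the shortest one that reaches $t$. This concludes the proof of Theorem 6.1.

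### 6.2 Lower Bounds

**Theorem 6.5.** *The following hold on trees with $E_C=E_M$, where $\ell^*$ denotes the least length of an unconstrained execution.*

1. *For all odd $k\ge3$ and all $|V|\ge2k+2$, some solvable instance requires $\Omega(k|V|)$ steps.*
2. *For $k=4$, there are solvable instances with $\ell^*$ arbitrarily large on which every connected execution has length at least $2\ell^*-O(1)$.*
3. *For every $\gamma>0$ there are $\varepsilon>0$ and solvable instances with $k$ arbitrarily large on which every connected execution has length at least $\gamma\ell^*+\varepsilon k^2$.*

*Proof.* 1. Let $k=2a-1$, and ask to reverse a train on the path of $D(a,m)$, where $m=|V|-2a>k$. There is no barrier, so the instance is solvable. Left events only move positions at most $a$, and right events only move positions at least $a$. Each of the first $a-1$ agents must therefore be put on position $a$ by a left event, and stay there until a right event removes it. By Lemma 6.2 this takes at least $m-1$ steps. These periods are disjoint for distinct agents, so every execution has length at least $(a-1)(m-1)$.

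2. Place a train of four agents in the middle of the path of $D(2,2m+4)$. Ask to exchange the first two agents, and also the last two. Without the constraint, the two pairs walk to opposite ends, exchange there, and return, so $\ell^*\le2m+O(1)$. Every execution has a left event and a right event. In a connected execution, the whole team is within distance $O(1)$ of the corresponding end at these times. Its length is thus at least $4m-O(1)$. Also $\ell^*\geq m$, since some agent must reach an end.

3. Take a path with $g$ pendant leaves, attached at intervals of $3k$ and at distance $3k$ from the ends, where $k=gb$ and $b\ge2$. Start with a train at one end, and ask to reverse each of its $g$ consecutive blocks of $b$ agents.

Without the constraint, the blocks walk to different leaves in $O(gk)$ steps. They are reversed in parallel in $O(b^2)$ steps, inside disjoint brooms for $b$ agents, and they walk back. So $\ell^*\le\kappa(g^2b+b^2)$ for an absolute constant $\kappa$.

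Now order the agents by their projection on the path, with an agent on a pendant leaf preceding the agent on the adjacent vertex. Two agents can change order in a step only if their projections are within distance 2 and one of them is on a pendant leaf before or after the step. A connected configuration occupies at most one pendant leaf, so $O(1)$ pairs change order in each step. Since $gb(b-1)/2$ pairs must change order, every connected execution has length at least $\kappa'gb^2$, for an absolute constant $\kappa'>0$.

Fix $g\ge4\gamma\kappa/\kappa'$ and let $b\ge g^2$. Then $\gamma\ell^*\le2\gamma\kappa b^2\le\kappa'gb^2/2$, and the statement holds with $\varepsilon=\kappa'/(2g)$. ∎

Point 1 shows that the bound of Theorem 5.1 is optimal. Point 2 shows that the factor 2 in Theorem 6.1 cannot be lowered, whatever function of $k$ is added. Point 3 shows that the additive term must be quadratic, whatever the constant factor.

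## 7. Perspectives

In sight-moveable environments other than cycles, connectivity does not change which instances can be solved, and for bounded sight length its cost in time is determined up to the constant in the quadratic term. We do not know the optimal dependence on $\lambda$ in Theorem 6.1.

Our results do not cover the variant of [6, 9] in which the team must also remain connected to a fixed base. There, distant junctions may be out of reach, so the equivalence with MAPF cannot be expected to hold. It would be interesting to know whether barriers that take the distance to the base into account still give a polynomial-time test. The same question arises for the tethered robots mentioned in [8].

## References

[1] R. M. Wilson. Graph puzzles, homotopy, and the alternating group. *J. Combin. Theory Ser. B* 16, 1974.

[2] D. Kornhauser, G. Miller, P. Spirakis. Coordinating pebble motion on graphs, the diameter of permutation groups, and applications. *FOCS*, 1984.

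[3] V. Auletta, A. Monti, M. Parente, P. Persiano. A linear-time algorithm for the feasibility of pebble motion on trees. *Algorithmica* 23, 1999.

[4] J. Yu, D. Rus. Pebble motion on graphs with rotations: efficient feasibility tests and planning algorithms. *WAFR*, 2014. arXiv:1205.5263.

[5] G. A. Hollinger, S. Singh. Multirobot coordination with periodic connectivity: theory and experiments. *IEEE Trans. Robotics* 28, 2012.

[6] D. Tateo, J. Banfi, A. Riva, F. Amigoni, A. Bonarini. Multiagent connected path planning: PSPACE-completeness and how to deal with it. *AAAI*, 2018.

[7] I. Calviac, O. Sankur, F. Schwarzentruber. Improved complexity results and an efficient solution for connected multi-agent path finding. *AAMAS*, 2023.

[8] V. Desbois, O. Sankur, F. Schwarzentruber. Linear Planar 3-SAT and its applications in planning. arXiv preprint, June 2025.

[9] T. Charrier, A. Queffelec, O. Sankur, F. Schwarzentruber. Reachability and coverage planning for connected agents. *IJCAI*, 2019. arXiv:1903.04300.

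[10] F. Fioravantes, D. Knop, J. M. Křišťan, N. Melissinos, M. Opler. Exact algorithms for multiagent path finding with communication constraints on tree-like structures. *J. Artificial Intelligence Research* 85, 2026.

[11] S. P. Fekete, P. Kramer, C. Rieck, C. Scheffer, A. Schmidt. Efficiently reconfiguring a connected swarm of labeled robots. arXiv:2209.11028, 2022.

[12] A. Atilano, S. Bejos, C. Rubio-Montiel. Motions of a connected subgraph representing a swarm of robots inside a graph of work stations. arXiv:2005.06592, 2020.

[13] T. Suzuki, K. Okumura. Polynomial-time configuration generator for connected unlabeled multi-agent pathfinding. arXiv:2510.19567, 2025.

[14] P. Gopalan, P. G. Kolaitis, E. Maneva, C. H. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM J. Comput.* 38, 2009.

[15] D. E. Knuth. *The Art of Computer Programming*, Vol. 3, Section 5.3.4. Addison-Wesley, 2nd edition, 1998.
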